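# Gradient flow in the random feature model: exact solution at all times and all polynomial scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodin and Macris computed the time evolution of the training and test errors of the random feature model for Gaussian inputs, a linear target, and sample size and width proportional to the dimension. Their formulas rest on unproved concentration and Gaussian equivalence hypotheses. We prove an exact solution without these hypotheses, in a much larger setting. Sample size and width may grow like any powers of the dimension, the inputs may be anisotropic and non-Gaussian, the target may be non-linear, and the activation need not be continuous. One scalar equation determines both curves. Away from the interpolation threshold, and for non-polynomial activations, the approximation is uniform over all times, even without regularization. As a special case we prove the formulas of Bodin and Macris and their conjecture that the limits of large time and large dimension commute.

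## 1 Introduction

The test error of a large model need not be monotone in the number of parameters, the number of samples, or the training time [2, 3]. The random feature model [4], with $n$ samples, $N$ neurons and input dimension $d$, is one of the simplest networks showing all three effects. Bodin and Macris [1] expressed its errors along gradient flow through ten algebraic equations, in the regime $n\asymp N\asymp d$. They assumed that certain resolvent functions concentrate, have limits holomorphic outside a bounded set, and obey Gaussian equivalence. They conjectured that the true errors converge to their curves, and that the limits $d\to\infty$ and $t\to\infty$ commute.

The rigorous theory mostly concerns ridge regression, which is the end point of the flow. The proportional regime is treated in [5, 6, 7], and [8] proves local laws for non-separable sample covariance matrices. Hu, Lu and Misiakiewicz [9] cover all polynomial scalings, for spherical data and weights, a positive ridge, and a target with randomized coefficients. Defilippis, Loureiro and Misiakiewicz [10] prove a dimension-free formula, conjectured in [11], with multiplicative error bounds. They assume a Hanson–Wright inequality for the eigenfunctions, which they note fails for many non-linear features.

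For the dynamics, exact curves have been derived for Gaussian covariates and linear features [12, 13, 14], and a mean-field description with non-linear features appears in [15]. Ghosh, Mei and Yu [16] establish the plateaus of the kernel flow ($N=\infty$) between critical scalings. To our knowledge, no earlier theorem gives the whole curve for non-linear features of finite width at polynomial scalings. Our contributions are as follows.

**a.** Theorem 3.1 gives both errors at all polynomial scalings. It covers spherical, Boolean and anisotropic log-concave inputs, and any labels with uniformly integrable squares.

**b.** The convergence is uniform in the time and the penalty jointly, so it also applies to data-dependent stopping times. If $n/N$ stays away from $1$ and the activation is not a polynomial, it includes zero penalty and infinite time.

**c.** Corollary 3.2 proves the formulas and both conjectures of [1]. It also shows that the same family of curves recurs at every scale $n\asymp N\asymp d^\ell$.

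Several of our tools come from earlier work. Contour integrals for learning dynamics appear in [17, 1]. Averaging first over samples and then over neurons follows [10]. Our scalar equation is the analytic continuation of the one in [10, 11], and two-resolvent formulas for linear features are derived in [13, 14]. We also use Yaskov's condition on quadratic forms [18], a two-ridge form of the identity behind generalized cross-validation [19], the small-ball method [20], and the splitting of features into low and high degrees [21]. The additional work is to verify sufficient conditions for the true features, and to control all time scales at once.

## 2 Random feature model

### 2.1 Model description

**Data and network.** The data $(x_i,y_i)_{i\le n}$ are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. We write $P$ for the law of $x$, $f(x)=\mathbb E[y|x]$, $s^2=\mathbb E(y-f(x))^2$ and $Y=(y_i)$. The weights $\theta_1,\dots,\theta_N$ are independent $\mathcal N(0,I_d)$ vectors, independent of the data. The matrices $X$ and $\Theta$ have rows $x_i$ and $\theta_j$. The factor $d^{-1/2}$ of [1] is absorbed in $x$. Put
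$$v(x)=\frac{\sigma(\Theta x)}{\sqrt N},\quad \Sigma=\mathbb E_x\,vv^T,\quad \hat\Sigma=\frac1n\sum_i v(x_i)v(x_i)^T,\quad \hat b=\frac1n\sum_i y_iv(x_i).$$
Let $\mu_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and $\nu_L^2=\sum_{k>L}\mu_k^2$.

**Errors and gradient flow.** For $\delta\ge0$ let
$$\mathcal H^{\rm train}(a)=\frac1n\sum_i(y_i-a\cdot v(x_i))^2+\delta|a|^2,\qquad \mathcal H^{\rm test}(a)=\mathbb E_{x,y}(y-a\cdot v(x))^2.$$
We write $\mathcal H_t$ for these errors along the flow
$$\dot a_t=-(\hat\Sigma+\delta)a_t+\hat b,$$
started from an independent $a_0\sim\mathcal N(0,r^2I_N)$. The time of [1] is $\tau=t/n$, and its penalty is $\lambda_0=N\delta$.

### 2.2 Cauchy integral representations of the errors

Let $G(\lambda)=(\hat\Sigma+\lambda)^{-1}$ and $\hat a(\lambda)=G(\lambda)\hat b$. Define
$$\mathcal E(\lambda,\lambda')=\mathbb E_{x,y}\,(y-\hat a(\lambda)\cdot v)(y-\hat a(\lambda')\cdot v),$$
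$$J=\frac{|Y|^2}{n}-\hat b\cdot\hat a,\qquad U=\lambda\operatorname{tr}\Sigma G,\qquad V=\lambda\operatorname{tr}\hat\Sigma G.$$
Let $\Gamma$ come in from infinity along the ray of argument $-3\pi/4$, follow the unit circle through $1$, and leave along the ray of argument $3\pi/4$. Set
$$\mathcal R_t[F]=\frac1{2\pi i}\int_\Gamma e^\zeta\,F(\delta+\zeta/t)\,\frac{d\zeta}\zeta,$$
and let $\mathcal R_t'$ act in the same way on $\lambda'$.

**Proposition 2.1.** *For $t>0$,*
$$\mathbb E_{a_0}\mathcal H^{\rm test}_t=\mathcal R_t\mathcal R_t'[\mathcal E]+r^2\,\mathcal R_{2t}[(1-\delta/\lambda)U],\tag{1}$$
$$\mathbb E_{a_0}\mathcal H^{\rm train}_t=\mathcal R_{2t}[J]+r^2N\delta e^{-2t\delta}+r^2\,\mathcal R_{2t}[(1-\delta/\lambda)^2V].\tag{2}$$

*Proof.* Put $g_t(u)=(1-e^{-t(u+\delta)})/(u+\delta)$. For $u\ge0$, residues give
$$\mathcal R_t[1]=1,\qquad\mathcal R_t\Big[\frac1{u+\lambda}\Big]=g_t(u),\qquad\mathcal R_t\Big[\frac{\lambda-\delta}{u+\lambda}\Big]=e^{-t(u+\delta)}.$$
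We have $a_t=E_ta_0+g_t(\hat\Sigma)\hat b$ with $E_t=e^{-t(\hat\Sigma+\delta)}$. Since $g_t(\hat\Sigma)\hat b=\mathcal R_t[\hat a]$, this gives (1). Expanding the square gives
$$\mathcal H_t^{\rm train}=\frac{|Y|^2}n-\hat b^Tg_{2t}(\hat\Sigma)\hat b+a_0^T(\hat\Sigma+\delta)E_{2t}a_0-2\hat b^TE_{2t}a_0.\tag{3}$$
Now use $\lambda(u+\delta)/(u+\lambda)=\delta+(\lambda-\delta)u/(u+\lambda)$ to obtain (2). ∎

### 2.3 High-dimensional framework

The activation $\sigma$ and the number $r$ are fixed. Everything else may depend on $d\to\infty$. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $d$. A family of random variables $W$ is *uniformly integrable* (UI) if
$$\lim_{M\to\infty}\limsup_d\sup_W\mathbb E|W|1_{|W|>M}=0.$$

**Assumptions 2.2.** For some $\gamma>0$ and all large $d$:

1. $d^\gamma\le n,N\le d^{1/\gamma}$.
2. $\mathbb Ex=0$, $\mathbb E|x|^2=1$, and $\operatorname{Var}F(x)\le d^{-\gamma}\min(1,N/d)$ for every 1-Lipschitz $F$.
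3. For each $L$, polynomials of degree at most $L$ satisfy $\|F\|_{L^4(P)}\le C_L\|F\|_{L^2(P)}$.
4. $\sigma$ is measurable, $|\sigma(u)|\le Ce^{C|u|}$, and $\limsup_d\mathbb E|\sigma(\theta\cdot x)|^q<\infty$ for each $q$.
5. $y^2$ is UI.

Items 2 and 3 hold, for a suitable $\gamma$, in the following cases.

- The law $\mathcal N(0,I_d/d)$ and the unit sphere, by the Poincaré inequality and hypercontractivity.
- Every centered log-concave law whose covariance has trace $1$ and norm at most $d^{-c}\min(1,N/d)$. Its Poincaré constant is at most $C\log d$ times that norm [22], and item 3 holds for all log-concave laws [23].
- The cube $\{\pm d^{-1/2}\}^d$, when $N\ge d^{1/2+c}$. The mean Hamming distance to a set of measure at least $1/2$ is $O(\sqrt d)$, so $\operatorname{Var}F\lesssim d^{-1/2}$. Item 3 is Bonami's inequality.

The moment bound in item 4 is automatic if $\sigma$ grows polynomially, if $x$ is Gaussian, or if $|x|$ is bounded.

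Let $K$ be the operator on $L^2(P)$ with kernel $\mathbb E_\theta\,\sigma(\theta\cdot x)\sigma(\theta\cdot x')$. Put
$$D(\omega)=\operatorname{tr}K(K+\omega)^{-1},\qquad B(\omega)=s^2+\omega\langle f,(K+\omega)^{-1}f\rangle,\qquad m=\min(n,N).$$
For $\lambda>0$, let $\omega=\omega(\lambda)$ be the unique positive solution with $D(\omega)<m$ of
$$\boxed{\ \lambda=\omega\Big(1-\frac{D(\omega)}n\Big)\Big(1-\frac{D(\omega)}N\Big)\ }\tag{4}$$
and set $\kappa=\omega(1-D/N)$. These functions extend holomorphically to $\mathbb C\setminus(-\infty,0]$ by Lemma C.1. A prime denotes evaluation at $\lambda'$.

**Definition 2.3.** The theoretical errors $\bar{\mathcal H}_t^{\rm test}$ and $\bar{\mathcal H}_t^{\rm train}$ are the right sides of (1) and (2), with $\mathcal E,J,U,V$ replaced by
$$\bar{\mathcal E}=\frac{\kappa'B-\kappa B'}{\lambda'-\lambda},\qquad\bar J=\Big(1-\frac Dn\Big)B,\qquad\bar U=\kappa D,\qquad\bar V=\lambda D.\tag{5}$$

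## 3 Results and insights

### 3.1 Main results

**Theorem 3.1.** *Let Assumptions 2.2 hold, and suppose $r=0$ or $\mu_0=0$. Fix $C_0\ge1$. Then*
$$\sup_{(t,\delta)\in\mathcal T}\Big(|\mathcal H_t^{\rm test}-\bar{\mathcal H}_t^{\rm test}|+|\mathcal H_t^{\rm train}-\bar{\mathcal H}_t^{\rm train}|\Big)\to0\quad\text{in probability}$$
*in each of the following cases:*

*(i) $\mathcal T=\{t>0,\ \delta\ge0:\ r^2N\delta\le C_0,\ \delta+1/t\ge1/(C_0m)\}$;*

*(ii) $\mathcal T=\{t>0,\ \delta\ge0:\ r^2N\delta\le C_0\}$, provided $\sigma$ is not a.e. equal to a polynomial and $\liminf|n/N-1|>0$.*

The conditions imposed when $r>0$, namely $\mu_0=0$ and bounded $N\delta$, are part of the model in [1].

The solution is algebraic in two settings.

**(G)** This is the model of [1]. Here $x\sim\mathcal N(0,I_d/d)$, $y=\beta\cdot x+\mathcal N(0,s^2)$ with independent noise, $|\beta|^2/d\to1$ and $\mu_0=0$. A random $\beta$ is handled by conditioning. Put $\ell=1$, $d_\ell=d$, $F_*=1$ and $s_*=s$.

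**(S)** Here $x$ is uniform on the sphere or the cube, $\ell\ge1$ is fixed, and $d_k$ is the dimension of the harmonics of degree $k$. The harmonic components of $f$ satisfy $\|f_\ell\|^2\to F_*$ and $s^2+\sum_{k>\ell}\|f_k\|^2\to s_*^2$. Also $f_k=0$ whenever $k<\ell$ and $\mu_k=0$.

**Corollary 3.2.** *Let Assumptions 2.2 hold in (G) or (S), with $r=0$ or $\mu_0=0$. Suppose $n/d_\ell\to\phi$ and $N/d_\ell\to\psi$ in $(0,\infty)$. Set $t=n\tau$ and $\delta=\lambda_0/N$. Assume either that $\lambda_0>0$, or that $\lambda_0=0$, $\phi\ne\psi$ and $\sigma$ is not a polynomial.*

*For every $\tau_0>0$, both errors converge in probability, uniformly over $\tau\in[\tau_0,\infty]$. The limits are obtained from Definition 2.3 by putting $w=d_\ell\omega$ and replacing $D/d_\ell$ and $B$ by*
$$\mathcal D(w)=\frac{\mu_\ell^2}{\mu_\ell^2+w}+\frac{\nu_\ell^2}w,\qquad\mathcal B(w)=s_*^2+\frac{F_*\,w}{\mu_\ell^2+w}.\tag{6}$$
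*In particular, the limits $d\to\infty$ and $\tau\to\infty$ commute. In (G) with $\lambda_0>0$, the limits are exactly those of Results 3.1 and 3.2 of [1].*

### 3.2 Insights

*Descents at every degree.* Formula (6) has the same form for all $\ell$. The family of curves explored in [1] therefore governs each polynomial scale, with the higher degrees of the target acting as noise.

*The second plateau.* In case (ii), let $\omega_0$ solve $D(\omega_0)=m$. The functions (5) are bounded and holomorphic for $|\lambda|<c/m$ by Lemma C.1. So if $t/m\to\infty$ and $m\delta\to0$ within $\mathcal T$, dominated convergence gives
$$\mathcal H_t^{\rm test}=\bar{\mathcal E}(0,0)+r^2n\omega_0\,(1-n/N)_+\,e^{-2t\delta}+o_{\mathbb P}(1).$$
This gives the height and lifetime of the late plateau seen numerically in [1]. The extra term is present exactly when $r>0$ and $N>n$.

*The threshold must be excluded from (ii).* Take $n=N$, $s>0$, a non-polynomial $\sigma$ and a fixed large $d$. The right side of (4) has a double zero at $\omega_0$, while $\kappa$ has a simple zero. Hence $\bar{\mathcal E}(\delta,\delta)\to\infty$ as $\delta\to0$. The true test error is bounded in $(t,\delta)$ for each realization, so the supremum in (ii) is infinite.

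## 4 Outline of the proofs

The complete proofs are in the appendices. Appendix A computes one- and two-resolvent quantities for any random vector with concentrated quadratic forms and uniformly square-integrable marginals. Appendix B verifies these conditions for the non-linear features, and Appendix C studies equation (4).

Appendix D applies the general computation twice, to the samples and to the neurons. This gives (5) at positive ridges. Monotonicity of $J$ makes the convergence uniform over all scales, and Montel's theorem carries it to the contours. Because these contours shrink with $t$, the factor $e^\zeta$ causes no loss at large times. Appendix E proves Corollary 3.2 and solves the algebraic system of [1].

## 5 Conclusion

One scalar equation describes the whole gradient flow of the random feature model at every polynomial scaling. Our error estimates are additive and come without rates. We have not treated unregularized times $t\gg m$ when $n/N\to1$. Several frozen layers, and learned layers, remain natural extensions.

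## A Resolvents of sample covariance operators

Throughout, "w.h.p." means with probability tending to one. In this appendix $v$ is a random vector in a real separable Hilbert space, $S=\mathbb E\,v\otimes v$, and $\|a\|_\lambda^2=\langle a,(S+\lambda)a\rangle$. Call $v$ *regular at scale $\lambda$* if $\operatorname{tr}S=O(1)$ and the following hold.

**(Q)** $\sup_{\|A\|\le1}\mathbb E|\langle v,Av\rangle-\operatorname{tr}SA|\to0$.

**(U)** The family $\{\langle a,v\rangle^2:\|a\|_\lambda\le1\}$ is UI.

Regularity passes to all scales $\gtrsim\lambda$. Taking $A=I$ shows that $\|v\|^2$ is UI. Let $v_1,\dots,v_k$ be independent copies of $v$, with $k\to\infty$, and let $\hat S=k^{-1}\sum_iv_i\otimes v_i$.

**Lemma A.1.** *Let $Q$ be positive and invertible. Suppose every $a$ in a set $\mathcal A$ satisfies $\langle a,Qa\rangle\le1$ and $\mathbb E\min(\langle a,v\rangle^2,M^2)\ge3/4$. If $\operatorname{tr}SQ^{-1}\le k/(32M)^2$, then $\inf_{\mathcal A}\langle a,\hat Sa\rangle\ge1/2$ with probability at least $1-e^{-k/(32M^4)}$.*

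*Proof.* Consider the largest downward deviation, over $\mathcal A$, of the empirical mean of $\min(\langle a,v\rangle^2,M^2)$. By symmetrization and contraction, its expectation is at most $4M(\operatorname{tr}SQ^{-1}/k)^{1/2}\le1/8$. By the bounded differences inequality, it exceeds its expectation by $1/8$ with probability at most $e^{-k/(32M^4)}$. ∎

**Lemma A.2.** *Let $F$ be a symmetric function of $k$ i.i.d. samples, and let $F_1$ not depend on the first sample. If $k(F-F_1)$ is UI, then $\mathbb E|F-\mathbb EF|\to0$.*

*Proof.* Define $F_i$ by symmetry. The Doob martingale differences of $F$ are $(\mathbb E_i-\mathbb E_{i-1})(F-F_i)$. Truncating $F-F_i$ at $M/k$, and using orthogonality for the truncated parts, gives
$$\mathbb E|F-\mathbb EF|\le M/\sqrt k+2\,\mathbb E\,k|F-F_1|\,1_{k|F-F_1|>M}.\qquad∎$$

**Proposition A.3.** *Let $\lambda\gtrsim1/k$ and let $v$ be regular at scale $\lambda$. Let $(v_i,y_i)$ be independent copies of $(v,y)$, with $y^2$ UI. Put $b=\mathbb E\,yv$, $\hat b=k^{-1}\sum y_iv_i$, $G=(\hat S+\lambda)^{-1}$, and*
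$$D_S(\kappa)=\operatorname{tr}S(S+\kappa)^{-1},\qquad B_S(\kappa)=\mathbb Ey^2-\langle b,(S+\kappa)^{-1}b\rangle.$$
*Let $\kappa>0$ solve $\lambda/\kappa+D_S(\kappa)/k=1$, and set $p=\lambda/\kappa$. The following hold up to $o_{\mathbb P}(1)$.*

*(a) $\lambda\operatorname{tr}SG=\kappa D_S(\kappa)$ and $\lambda\operatorname{tr}\hat SG=\lambda D_S(\kappa)$.*

*(b) $\lambda\langle f,Gf\rangle=\kappa\langle f,(S+\kappa)^{-1}f\rangle$ for deterministic $f$ of bounded norm.*

*(c) $k^{-1}\sum y_i^2-\langle\hat b,G\hat b\rangle=pB_S(\kappa)$.*

*(d) If $\lambda'/\lambda$ is a fixed positive number other than $1$, then*
$$\mathbb E_{v,y}(y-\langle v,G\hat b\rangle)(y-\langle v,G'\hat b\rangle)=\frac{\kappa'B_S(\kappa)-\kappa B_S(\kappa')}{\lambda'-\lambda}.$$

*Proof.* Since $\lambda\le\kappa\le\lambda+\operatorname{tr}S/k$, we have $p\asymp1$. For empirical quantities, a subscript $1$ means that the first sample is omitted and the normalization $1/k$ is kept.

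*Step 1: a priori bounds.* Let $\Lambda\ge1$ be minimal such that $S+\lambda\preceq\Lambda(\hat S_1+\lambda)$. Always $\Lambda=O(k)$. Apply Lemma A.1 to the remaining $k-1$ samples, with $Q=C\lambda$ and
$$\mathcal A=\{a:\langle a,Sa\rangle=1,\ C\lambda\|a\|^2\le1\}.$$
Condition (U) supplies an $M$ that works for all $C\ge1$, and the trace condition holds for large $C$. Therefore
$$\mathbb P(\Lambda>C')\le e^{-ck}.\tag{7}$$
Now let $h$ depend only on the other samples, with $\|h\|_\lambda\lesssim\Lambda^j$ for a fixed $j$. Then $\Lambda^j\langle h,v_1\rangle^2$ and $\Lambda^j\|v_1\|^2$ are UI. On $\{\Lambda\le C'\}$ this follows by conditioning, and the complement contributes at most $k^Ce^{-ck}$. All claims of uniform integrability below follow from this remark and Cauchy–Schwarz.

We also have $\|G\hat b\|_\lambda^2\le\Lambda\langle\hat b,G\hat b\rangle\le\Lambda k^{-1}\sum y_i^2$. Thus both sides of (c) and (d) are quadratic forms in the labels, bounded by $C(\mathbb Ey^2+\Lambda k^{-1}\sum y_i^2)$. By truncation we may assume $|y|\le C$.

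*Step 2: traces.* Put $\pi=(1+\langle v_1,G_1v_1\rangle/k)^{-1}$. Then
$$G=G_1-\frac\pi kG_1v_1\otimes G_1v_1,\qquad Gv_1=\pi G_1v_1.$$
For $U=\lambda\operatorname{tr}SG$ this gives $0\le U_1-U\le\Lambda\|v_1\|^2/k$. By Lemma A.2 and (Q), both $U$ and $\lambda\langle v_1,G_1v_1\rangle$ equal $\mathbb EU+o(1)$ in $L^1$. Hence $\pi-\tilde p\to0$ in probability, where $\tilde p=(1+\mathbb EU/(k\lambda))^{-1}\asymp1$.

Let $\tilde G=(\tilde pS+\lambda)^{-1}$. The identity $G-\tilde G=G(\tilde pS-\hat S)\tilde G$ and exchangeability give
$$\mathbb EU-\lambda\operatorname{tr}S\tilde G=\tilde p\lambda\,\mathbb E\operatorname{tr}S\tilde GS(G-G_1)+\mathbb E(\tilde p-\pi)\langle v_1,\tilde GS\,\lambda G_1v_1\rangle.$$
The first term is at most $\mathbb E(U_1-U)$ in absolute value, since $0\preceq\tilde pS\tilde GS\preceq S$. The second is at most $\mathbb E|\tilde p-\pi|\|v_1\|^2/\tilde p$. Both tend to zero.

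It follows that $\tilde p+D_S(\lambda/\tilde p)/k=1+o(1)$. The left side has slope at least $1$ in $\tilde p$, so $\tilde p-p\to0$. This proves the first part of (a). For the second, $\lambda\operatorname{tr}\hat SG$ is an average of terms distributed as $\pi\lambda\langle v_1,G_1v_1\rangle$, which equals $p\kappa D_S(\kappa)+o(1)$ in $L^1$.

*Step 3: the mean estimator.* Let $a=G(\hat b+\sqrt\lambda f)$ and $\xi=y_1-\langle v_1,a_1\rangle$. Then $\|a_1\|_\lambda^2\lesssim\Lambda$, and
$$a-a_1=\frac{\pi\xi}kG_1v_1,\qquad y_1-\langle v_1,a\rangle=\pi\xi,\qquad\|a-a_1\|_\lambda^2\le\frac{\Lambda\xi^2}k.\tag{8}$$
The normal equation is $\lambda a-\sqrt\lambda f=k^{-1}\sum_iv_i(y_i-\langle v_i,a\rangle)$. Uniformly over deterministic $h$ with $\|h\|_\lambda\le1$, it yields
$$\langle h,\lambda\mathbb Ea-\sqrt\lambda f\rangle=\mathbb E\,\pi\xi\langle h,v_1\rangle=p\langle h,b-S\,\mathbb Ea_1\rangle+o(1).$$
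By (8), both $\mathbb Ea$ and $\mathbb Ea_1$ are therefore within $o(1)$, in $\|\cdot\|_\lambda$, of
$$(pS+\lambda)^{-1}(pb+\sqrt\lambda f).\tag{9}$$

*Step 4: (b) and (c).* For (b), take $y=0$. The mean of $\sqrt\lambda\langle f,a\rangle$ is given by (9). Lemma A.2 applies, because $k\sqrt\lambda\langle f,a-a_1\rangle=\pi\xi\langle\sqrt\lambda G_1f,v_1\rangle$ and $\|\sqrt\lambda G_1f\|_\lambda^2\lesssim\Lambda$.

From now on take $f=0$. The left side $J$ of (c) is the minimal penalized training error, so $k(J-J_1)=\pi\xi^2$ and Lemma A.2 applies. Moreover $J=k^{-1}\sum y_i(y_i-\langle v_i,a\rangle)$. By (9), $\mathbb EJ=\mathbb E\,y_1\pi\xi=pB_S(\kappa)+o(1)$.

*Step 5: (d).* Call the left side $\mathcal E$. Then
$$\mathcal E-\mathcal E_1=-\langle b-Sa_1',a-a_1\rangle-\langle b-Sa_1,a'-a_1'\rangle+\langle a-a_1,S(a'-a_1')\rangle.$$
We have $\|G_1(b-Sa_1')\|_\lambda\lesssim\Lambda^{3/2}$, and likewise with the primes exchanged. With (8), this shows that $k(\mathcal E-\mathcal E_1)$ is UI. It remains to compute $\mathbb E\mathcal E_1=\mathbb E\xi\xi'$.

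The vector of training residuals is $e=\lambda(\mathcal G+\lambda)^{-1}Y$, where $\mathcal G_{ij}=\langle v_i,v_j\rangle/k$. The resolvent identity gives
$$\frac{e\cdot e'}k=\frac{\lambda'J-\lambda J'}{\lambda'-\lambda}.$$
The mean of the left side is $\mathbb E\,\pi\pi'\xi\xi'=pp'\,\mathbb E\xi\xi'+o(1)$. Insert the means of $J$ and $J'$, and divide by $pp'$. ∎

The next lemma is a weak lower Bai–Yin bound; see [24] for sharp results under related hypotheses.

**Lemma A.4.** *Let $v\in\mathbb R^m$ be regular at scale $1/m$, with $m\to\infty$ and $S\succeq c/m$. If $k\ge(1+\eta)m$ for a fixed $\eta>0$, then $\hat S\succeq c'/m$ w.h.p.*

*Proof.* Multiplying $v$ by the bounded matrix $(mS)^{-1/2}$ preserves regularity, so assume $S=I/m$. Condition (U) supplies an $M$ for the whole sphere $|a|^2=m$. If $k\ge(32M)^2m$, apply Lemma A.1 with $Q=S$.

Otherwise, let $\hat S_0$ be the sample covariance of the first $m$ vectors, and take $\lambda=u/m$ with $u>0$ fixed. For these $m$ samples, the equation for $\kappa$ reads $u=(m\kappa)^2/(1+m\kappa)$. Hence $\kappa D_S(\kappa)=m\kappa/(1+m\kappa)\le\sqrt u$.

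Put $Q=(\hat S_0+\lambda)/(2u)$. Proposition A.3(a) gives $\operatorname{tr}SQ^{-1}\le3m\sqrt u$ w.h.p. For small $u$, Lemma A.1 therefore applies conditionally to the other $k-m$ vectors and the set $\{|a|^2=m,\ \langle a,\hat S_0a\rangle\le u\}$. So w.h.p. every $a$ on the sphere satisfies $\sum_{i\le k}\langle a,v_i\rangle^2\ge m\min(u,\eta/2)$. Since $k\lesssim m$, the claim follows. ∎

## B Regularity of the non-linear features

Let $\varepsilon^2$ be the supremum of $\operatorname{Var}F(x)$ over 1-Lipschitz $F$. Then $\|\mathbb Exx^T\|\le\varepsilon^2$ and $\mathbb E(|x|-1)^2\le2\varepsilon^2$. Assumption 3, applied to powers and combined with Hölder's inequality, makes all $L^q$ norms ($1\le q<\infty$) equivalent on polynomials of bounded degree. With $\hat x=x/|x|$ (zero if $x=0$) and an independent copy $x'$, we obtain
$$\big\||x|^2-1\big\|_q+\|\hat x\cdot\hat x'\|_q\lesssim_q\varepsilon.\tag{10}$$
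For the second term, bound $x\cdot x'$ conditionally on $x'$, and use $\mathbb P(|x|<1/2)\lesssim_q\varepsilon^q$.

Call $h$ *admissible* if it satisfies Assumption 4. Admissible functions form an algebra containing the polynomials and the bounded measurable functions. Let $g\sim\mathcal N(0,1)$, and let $h_k(\rho)$ be the Hermite coefficients of $h(\rho\,\cdot)$. They are smooth in $\rho>0$, as one sees by differentiating the Gaussian density. Since $|x|\to1$ in probability and all moments are bounded, $\mathbb Eh(\theta\cdot x)\to\mathbb Eh(g)$.

Define $(T_ha)(\theta)=\mathbb E_x\,h(\theta\cdot x)a(x)$ and $T=T_\sigma$, so that $K=T^*T$. Let $\Pi_L$ and $\Pi_L'$ be the orthogonal projections onto polynomials of degree at most $L$ in $x$ and in $\theta$, respectively. Put $K_{>L}=T^*(1-\Pi_L')T\preceq K$. Then $\operatorname{tr}K_{>L}\to\nu_L^2$.

**Lemma B.1.** *Let $h$ be admissible.*

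*(a) $\|(1-\Pi_L')T_h\|^2\le\|T_h^*(1-\Pi_L')T_h\|_{\rm HS}\lesssim_L\varepsilon^{L+1}$.*

*(b) $\max_{j\le N}|\mathbb E_xh(\theta_j\cdot x)-\mathbb Eh(g)|\to0$ in probability.*

*(c) For each $A$, $\|T(1-\Pi_L)\|\lesssim d^{-A}$ for all large $L$.*

*Proof.* (a) By Mehler's formula, $T_h^*(1-\Pi'_L)T_h$ has kernel
$$\sum_{k>L}h_k(|x|)h_k(|x'|)(\hat x\cdot\hat x')^k.$$
Its square is at most $\mathbb E_\theta h(\theta\cdot x)^2\,\mathbb E_\theta h(\theta\cdot x')^2\,|\hat x\cdot\hat x'|^{2L+2}$. Apply Hölder's inequality and (10).

(b) The function $F=T_h1$ has mean $\mathbb Eh(g)+o(1)$. Its variance is $O(\varepsilon)$, by (a) with $L=0$. For large $L$, (a) gives $\|(1-\Pi_L')F\|_2^2=o(1/N)$. By Gaussian hypercontractivity, every $L^q$ norm of $\Pi_L'F-\mathbb EF$ is $O(\sqrt\varepsilon)$. A union bound concludes.

(c) Choose $L_1$ with $\|(1-\Pi_{L_1}')T\|\lesssim d^{-A}$. The kernel of $\Pi_{L_1}'T$ has the form $\sum_{j\le L_1}b_j(|x|^2)(\theta\cdot x)^j$, where the $b_j$ are smooth on $(0,\infty)$ and independent of $d$.

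Replace each $b_j$ by its Taylor polynomial at $1$ of high order. This changes the kernel by $O(d^{-A})$ in $L^2$. On $\{||x|^2-1|\le1/2\}$, this follows from Taylor's theorem and (10). On the complement, which has probability $O(\varepsilon^q)$ for every $q$, it follows from Cauchy–Schwarz. The new kernel is a polynomial of bounded degree in $x$, so its operator vanishes on the range of $1-\Pi_L$ for large $L$. ∎

Write $\sigma_\theta$ for the function $x\mapsto\sigma(\theta\cdot x)$ in $L^2(P)$, and put $\Phi a=N^{-1/2}\sum_ja_j\sigma_{\theta_j}$. Then $\Sigma=\Phi^*\Phi$ and $K=\mathbb E\,\sigma_\theta\otimes\sigma_\theta$.

**Proposition B.2.** *The following vectors are regular:*

- *the neuron $\sigma_\theta\in L^2(P)$, at scale $1/N$;*
- *the row $\sigma(\Theta x)/\sqrt N$ given $\Theta$, at scale $1/N$;*
- *the column $\sigma(X\theta)/\sqrt n$ given $X$, at scale $1/n$.*

*If $\sigma$ is not a polynomial, the second moment matrices of the row and the column are w.h.p. at least $c/N$ and $c/n$, respectively.*

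The conditional statements mean that every subsequence has a further subsequence along which regularity holds almost surely, with deterministic trace and integrability bounds. This suffices to apply Appendix A conditionally and conclude in probability.

*Proof. Condition (Q).* Suppose first that $\sigma$ is bounded and Lipschitz. The three vectors then have bounded norm. They are Lipschitz in $\theta$, $x$ and $\theta$, with constants of order $\varepsilon$, $\|\Theta\|/\sqrt N$ and $\|X\|/\sqrt n$. By the Gaussian Poincaré inequality and Assumption 2, their quadratic forms have variances at most of order
$$\varepsilon^2,\qquad\varepsilon^2\|\Theta\|^2/N,\qquad\|X\|^2/n.$$
These tend to zero in mean, because $\mathbb E\|\Theta\|^2\lesssim N+d$ and $\mathbb E\|X^TX/n\|_{\rm HS}^2\le\varepsilon^2+C/n$.

In general, approximate $\sigma$ in Gaussian $L^2$ by a bounded Lipschitz $\tilde\sigma$. Each vector changes in mean square by $\mathbb E(\sigma-\tilde\sigma)^2(g)+o(1)$. Condition (Q) follows by Cauchy–Schwarz. The three traces tend to $\mathbb E\sigma(g)^2$.

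*Condition (U).* By hypercontractivity in $x$ and in $\theta$, the part of degree at most $L$ of a normalized marginal is bounded in $L^4$. It therefore suffices to show that the remainder has $L^2$ norm at most $\nu_L+o_{\mathbb P}(1)$, uniformly, for each large $L$.

For the neuron, the marginal is $Ta$ with $\|a\|^2\le N$. Lemma B.1(a) shows that the remainder is $o(1)$.

For the column, the squared remainder is at most the norm of the matrix $(K_{>L}(x_i,x_j))_{i,j\le n}$. Its off-diagonal part has mean squared Frobenius norm at most $n^2\|K_{>L}\|_{\rm HS}^2\to0$. Its diagonal is uniformly $\nu_L^2+o_{\mathbb P}(1)$, since $\max_i||x_i|-1|\to0$ by (10). So the matrix is $\nu_L^2I+o_{\mathbb P}(1)$. This also gives the lower bound for the column.

For the row, the relevant matrix is $W_L=N\Phi^*(1-\Pi_L)\Phi$. Its off-diagonal part has mean squared Frobenius norm at most
$$N^2\|T(1-\Pi_L)T^*\|_{\rm HS}^2\le N^2\|T(1-\Pi_L)\|^2\operatorname{tr}K\to0.$$
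Its $j$th diagonal entry is at most $\mathbb E_x(\sigma-\sigma_{\le L})^2(\theta_j\cdot x)$, where $\sigma_{\le L}$ is the Hermite truncation. By Lemma B.1(b), this is uniformly $\nu_L^2+o_{\mathbb P}(1)$.

*Lower bound for the row.* Fix such an $L$. Since $N\Sigma\succeq W_L$, it suffices to bound the diagonal of $W_L$ from below. For large $L_1$,
$$\mathbb E\|(1-\Pi_L)\sigma_\theta\|^2\ge\operatorname{tr}K_{>L_1}-\operatorname{rank}(\Pi_L)\,\|K_{>L_1}\|=\nu_{L_1}^2+o(1).$$
Choose a bounded Lipschitz $\tilde\sigma$ within $\nu_{L_1}/4$ of $\sigma$ in Gaussian $L^2$. The function $\theta\mapsto\|(1-\Pi_L)\tilde\sigma_\theta\|$ is $O(\varepsilon)$-Lipschitz. By Gaussian concentration, it is at least $3\nu_{L_1}/4-o_{\mathbb P}(1)$ at all the $\theta_j$. Lemma B.1(b) gives $\max_j\|\sigma_{\theta_j}-\tilde\sigma_{\theta_j}\|\le\nu_{L_1}/4+o_{\mathbb P}(1)$. So the diagonal of $W_L$ is at least $\nu_{L_1}^2/4-o_{\mathbb P}(1)$. ∎

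By (7), we now have w.h.p.
$$\Sigma\preceq C(\hat\Sigma+1/m).\tag{11}$$
In case (ii), apply Lemma A.4 to the rows if $n>N$, and to the columns if $N>n$. This gives w.h.p.
$$\operatorname{Sp}(\hat\Sigma)\subset\{0\}\cup[c/m,\infty).\tag{12}$$

## C The fixed point equation

**Lemma C.1.** *The functions $\omega$ and $\kappa$ extend holomorphically to $\mathbb C\setminus(-\infty,0]$. For every $c>0$, the functions (5) are bounded, uniformly in $d$, when their arguments lie in*
$$\Omega_1=\{|\arg\lambda|<7\pi/8,\ |\lambda|>c/m\}.$$
*In case (ii) they extend holomorphically, with a uniform bound, to*
$$\Omega_2=\{|\arg\lambda|<7\pi/8\}\cup\{|\lambda|<c_1/m\}$$
*for some $c_1>0$.*

*Proof. Continuation.* Let $\mathcal C(z)$ be the closed convex cone generated by $1$ and $z$. For $a,b\in\mathcal C(z)$ we have $|a+b|\ge\cos(\frac12\arg z)(|a|+|b|)$.

Suppose $h$ is holomorphic on the slit plane and bounded on each sector $|\arg z|\le\vartheta<\pi$. Suppose also that $h(z)\in\mathcal C(z)$ and that $h$ is nondecreasing on $(0,\infty)$. The iterates $u_0=z$, $u_{j+1}=z+h(u_j)$ stay in $\mathcal C(z)$. They are locally bounded and satisfy $|u_j|\gtrsim|z|$. They converge monotonically for $z>0$. By Vitali's theorem, they converge to a holomorphic solution of $u=z+h(u)$.

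Apply this first to $h(\omega)=\omega D(\omega)/N$, which gives $\omega$ as a function of $\kappa$. Apply it next to $h(\kappa)=\kappa D(\omega(\kappa))/n$, which gives $\kappa$ as a function of $\lambda$. In the second application, the cone condition holds because $u+\omega\in\mathcal C(\kappa)$ for $u\ge0$. Monotonicity holds because $\kappa D=\omega D\,(1-D/N)$. On each sector we obtain
$$|\lambda|\lesssim|\kappa|\lesssim|\omega|,\qquad|\kappa|\lesssim|\lambda|+1/m,\qquad|B|+|\omega D|\lesssim1.\tag{13}$$

*The origin.* In case (ii), choose $L$ with $\|K_{>L}\|=o(1/m)$, and recall that $\operatorname{tr}K_{>L}\ge c$. The bounds
$$\frac{\operatorname{tr}K_{>L}}{\|K_{>L}\|+\omega}\le D(\omega)\le\frac{\operatorname{tr}K}\omega$$
show that $D(\omega_0)=m$ has a solution $\omega_0\asymp1/m$.

Only $O(m)$ eigenvalues of $K$ exceed $\omega_0$. The others therefore sum to at least $\operatorname{tr}K_{>L}-O(m)\|K_{>L}\|\ge c$. Hence $-\omega_0\,\partial_\omega D(\omega_0)\gtrsim m$.

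The right side $\Psi$ of (4) vanishes at $\omega_0$, with derivative
$$\Big(1-\frac m{\max(n,N)}\Big)\frac{-\omega_0\,\partial_\omega D(\omega_0)}m\ge c.$$
Also $|\Psi|\lesssim1/m$ on the disc $|\omega-\omega_0|\le\omega_0/2$. By Cauchy's estimates and Rouché's theorem, $\Psi$ has a holomorphic inverse on $|\lambda|<2c_1/m$, with values in that disc. This inverse agrees with $\omega(\lambda)$ for $\lambda>0$, and (13) persists.

*Bounds.* The bounds on $\bar J=\lambda B/\kappa$, $\bar U$ and $\bar V$ follow from (13). So does the bound on $\bar{\mathcal E}$ when $|\lambda'-\lambda|\ge c'(|\lambda|+1/m)$. For the remaining $\lambda'$, note that the singularity on the diagonal is removable. Apply the maximum principle on that disc, which for small $c'$ lies in a slightly larger domain of the same kind. ∎

## D Proof of Theorem 3.1

**Step 1: one positive scale.** Let $\lambda\gtrsim1/m$ be a deterministic sequence, with $\kappa,\omega$ as in (4). Put $K_N=\Phi\Phi^*$, the sample covariance of the neurons. The quantities of Proposition A.3 for the row vector are
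$$D_\Sigma(u)=\operatorname{tr}K_N(K_N+u)^{-1},\qquad B_\Sigma(u)=s^2+u\langle f,(K_N+u)^{-1}f\rangle.$$
Apply Proposition A.3(a,b) to the $N$ neurons, with ridge $\kappa\ge\lambda$. Its fixed point is $\omega$, so
$$\kappa D_\Sigma(\kappa)=\kappa D(\omega)+o_{\mathbb P}(1),\qquad B_\Sigma(\kappa)=B(\omega)+o_{\mathbb P}(1).$$
Since $n\kappa\gtrsim1$, it follows that $\lambda/\kappa+D_\Sigma(\kappa)/n=1+o_{\mathbb P}(1)$. Let $\hat\kappa$ solve this equation exactly. The left side has slope at least $1$ in the variable $\lambda/\kappa\asymp1$, so $\hat\kappa/\kappa\to1$ in probability. Replacing $\kappa$ by $\hat\kappa$ therefore changes $D_\Sigma$ and $B_\Sigma$ by factors $1+o_{\mathbb P}(1)$.

Now apply Proposition A.3(a,c,d) to the $n$ rows, given $\Theta$. It shows that $J-\bar J$, $U-\bar U$ and $V-\bar V$ tend to zero in probability at $\lambda$. So does $\mathcal E-\bar{\mathcal E}$ at $(\lambda,\lambda')$, for each fixed ratio $\lambda'/\lambda\ne1$.

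**Step 2: all positive scales together.** The functions $J,U,V$ and their barred versions are continuous, nonnegative and nondecreasing. At $\lambda=\infty$ they equal $|Y|^2/n$, $\operatorname{tr}\Sigma$, $\operatorname{tr}\hat\Sigma$ and $\mathbb Ey^2$, $\operatorname{tr}K$, $\operatorname{tr}K$, respectively. These agree up to $o_{\mathbb P}(1)$ by the law of large numbers. Applying Step 1 at finitely many quantiles of the barred functions gives uniform convergence on $[c/m,\infty)$.

For $\mathcal E$, let $c/m\le\lambda_1\le\lambda_2$ and $\Delta=\hat a(\lambda_2)-\hat a(\lambda_1)$. Evaluating the objective with penalty $\lambda_1$ at $\hat a(\lambda_2)$ gives $\Delta^T(\hat\Sigma+\lambda_1)\Delta\le J(\lambda_2)-J(\lambda_1)$. By (11),
$$\Delta^T\Sigma\Delta\lesssim J(\lambda_2)-J(\lambda_1).\tag{14}$$
Fix distinct $\alpha,\alpha'>0$, and $\eta>0$. Split $\{\rho\ge c/m\}$ into $O(1/\eta)$ deterministic intervals on which $\bar J(\alpha\rho)+\bar J(\alpha'\rho)$ varies by at most $\eta$.

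By (14) and Cauchy–Schwarz, w.h.p. $\mathcal E(\alpha\rho,\alpha'\rho)$ oscillates by $O(\sqrt\eta)$ on each interval. The same holds for $\bar{\mathcal E}$ up to $o(1)$, because Step 1 applies to any two deterministic sequences of points in an interval. Using Step 1 at one point per interval and letting $\eta\to0$, we get
$$\sup_{\rho\ge c/m}|(\mathcal E-\bar{\mathcal E})(\alpha\rho,\alpha'\rho)|\to0\quad\text{in probability}.$$

**Step 3: the contours.** For $\lambda\in\Omega_1$ and $u\ge0$ we have $|u+\lambda|\gtrsim u+|\lambda|+1/m$. In case (ii), after decreasing $c_1$, (12) gives the same bound for $\lambda\in\Omega_2$ and every nonzero eigenvalue $u$ of $\hat\Sigma$.

The vector $\hat b$ lies in the range of $\hat\Sigma$. Hence $\hat a$ and $\lambda G$ are holomorphic on these domains. By (11), w.h.p.
$$\|\Sigma^{1/2}\hat a(\lambda)\|^2+|J(\lambda)|\lesssim|Y|^2/n,\qquad\|\lambda G(\lambda)\|\lesssim1.$$
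Together with Lemma C.1, this shows that w.h.p. all four differences are holomorphic and bounded by a constant.

On a fixed domain containing $(1,4)$, a bounded sequence of holomorphic functions that tends to zero at the rational points of $(1,2)$ tends to zero locally uniformly. This follows from Montel's theorem and the identity theorem. Consequently, any prescribed smallness on a compact set follows from sufficient smallness at finitely many of those points. The same holds in two variables, with the rational points of $(1,2)\times(3,4)$.

Apply this fact in the variable $z=\lambda/\rho$, on the domain $\{|\arg z|<7\pi/8,\ |z|>1/10\}$. By Step 2, the four differences tend to zero in probability, uniformly for $z$ (and $z'$) in compact sets and $\rho\ge1/(C_0m)$.

Now take $\rho=\delta+1/t$. For $\zeta\in\Gamma$, the point $z=(\delta+\zeta/t)/\rho$ is a convex combination of $1$ and $\zeta$. Thus $|\arg z|\le3\pi/4$ and $\cos(3\pi/8)\le|z|\le|\zeta|$. The factor $1-\delta/\lambda$ is bounded on the contour, and $e^\zeta/\zeta$ is integrable on $\Gamma$. Truncating $\Gamma$ shows that (1) and (2) differ from the theoretical errors by $o_{\mathbb P}(1)$, uniformly in case (i). For $\mathcal R_{2t}$, replace $C_0$ by $2C_0$.

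In case (ii), it remains to treat $\delta+1/t\le1/m$. Use the same argument with $z=m\lambda$ on the fixed domain $m\Omega_2$. The contour points satisfy $|\arg z|\le3\pi/4$ and $|z|\le|\zeta|$. For bounded $\zeta$ they lie in a compact subset, since this domain contains the origin.

**Step 4: the initialization.** It remains to remove $\mathbb E_{a_0}$ when $r>0$. Then $\mu_0=0$. The degree-zero part of $K$ has rank one and norm $\mathbb E_x(\mathbb E_g\sigma(|x|g))^2\lesssim\varepsilon^2$. With Lemma B.1(a), this gives $\|K\|_{\rm HS}\lesssim\varepsilon$. Also
$$\mathbb E\|\Sigma\|_{\rm HS}^2\le\|K\|_{\rm HS}^2+C/N,\qquad\mathbb E\|\hat\Sigma\|_{\rm HS}^2\le\mathbb E\|\Sigma\|_{\rm HS}^2+C/n.$$
So w.h.p. both norms are at most $d^{-c}$, and $|\hat b|^2\le\|\hat\Sigma\||Y|^2/n\lesssim d^{-c}$.

Let $P_k$ project onto the $k$ lowest eigenvectors of $\hat\Sigma$. By summation by parts, $E_t$ is a nonnegative combination of the $P_k$, of total weight at most $1$.

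The function $ug_t(u)$ is increasing with values in $[0,1]$. The function $g_t(u)/m$ is decreasing, and is bounded on the nonzero spectrum uniformly over $\mathcal T$. Hence $g_t(\hat\Sigma)\hat b$ is a combination of the vectors $P_k\hat a(1/m)$, with coefficients bounded in $\ell^1$. By (11), $\|\Phi P_k\hat a(1/m)\|\lesssim1$.

Expand the test error, and use (3) and $N\delta\lesssim1$. Uniformly over $\mathcal T$, both fluctuations are bounded by a constant times the largest deviation from its $a_0$-mean of any of
$$a_0^TP_k\Sigma P_la_0,\qquad a_0^T\hat\Sigma P_ka_0,\qquad a_0^TP_ka_0/N,$$
$$\hat b^TP_ka_0,\qquad\langle f,\Phi P_ka_0\rangle,\qquad\langle\Phi P_k\hat a(1/m),\Phi P_la_0\rangle.$$
These are $O(N^2)$ polynomials of degree at most two in the Gaussian vector $a_0$, each with variance $O(d^{-c})$. Hypercontractivity and a union bound show that the largest deviation tends to zero in probability. ∎

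## E Proof of Corollary 3.2

### E.1 Limits of $D$ and $B$

*Setting (S).* Here $K(x,x')=\sum_j\mu_j^2(x\cdot x')^j$ acts on harmonics of degree $k$ as a scalar $e_k$. The kernel $(x\cdot x')^j$ is positive with trace $1$. The share of its trace carried by degree $j$ is
$$\prod_{0\le i<j}\frac{d-2+i}{d-2+2i}\ \text{ on the sphere},\qquad\prod_{0\le i<j}\Big(1-\frac id\Big)\ \text{ on the cube}.$$
Both tend to $1$, so $d_ke_k\to\mu_k^2$ and $\sum_{k>\ell}d_ke_k\to\nu_\ell^2$. Also $e_k\le\|K_{>L}\|$ for $k>L$, which gives $\sup_{k>\ell}d_\ell e_k\to0$. Substituting in $D$ and $B$ yields (6).

*Setting (G).* Here $\varepsilon\le d^{-1/2}$. Let $K_k$ have kernel $\mu_k(|x|)\mu_k(|x'|)(\hat x\cdot\hat x')^k$, where $\mu_k(\rho)$ are the Hermite coefficients of $\sigma(\rho\,\cdot)$. Then $K_0$ has rank at most one, and $K_1$ has $d$ eigenvalues equal to $(\mu_1^2+o(1))/d$. With $K_\le=K_0+K_1$,
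$$\omega D(\omega)=\omega\operatorname{tr}K_\le(K_\le+\omega)^{-1}+\operatorname{tr}\big[K_{>1}\,\omega(K_\le+\omega)^{-1}\,\omega(K+\omega)^{-1}\big].$$
At $\omega=w/d$, each of the last two factors is a contraction within $O(\sqrt d)$ of the identity in Hilbert–Schmidt norm. Since $\|K_{>1}\|_{\rm HS}\lesssim1/d$, the last trace tends to $\nu_1^2$. This gives $\mathcal D$.

The target is odd, so $K_0f=K_2f=0$. Moreover $d\|K_{>2}\|\to0$, and
$$dK_1f=\mathbb E[|x|\mu_1(|x|)]\;\mu_1(|x|)\,\beta\cdot\hat x=\mu_1^2f+o(1)\quad\text{in }L^2(P).$$
Thus $\|dKf-\mu_1^2f\|\to0$, which gives $\mathcal B$.

In both settings, monotonicity in (4) shows that $w$ converges as a function of $z=n\lambda>0$. By Lemma C.1 and Vitali's theorem, the functions (5) converge locally uniformly in $z$, including near $0$ in case (ii). Truncating $\Gamma$ as before gives convergence of the theoretical errors, uniformly on $[\tau_0,\infty]$. Theorem 3.1 transfers this to the true errors.

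### E.2 Reduction of the algebraic system of [1]

Write $\mu=\mu_1$, $\nu=\nu_1$ and, in this subsection only, $c=\phi/\psi$. Evaluate the system in Result 3.1 of [1] at $x=-z$, $y=-z'$, with distinct $z,z'>0$. Abbreviate $g=g_1^x$ and $p=(c-1+zg)/c$. The branch prescribed in [1] has $g,p>0$. Put
$$w=\frac1{\phi gp},\qquad e=\frac w{\mu^2+w},\qquad q=zg.$$
The three one-variable equations become
$$h_4=cpe,\quad t_1=\frac\mu{\mu^2+w},\quad q=1-\frac{\mathcal D}\psi,\quad p=1-\frac{\mathcal D}\phi,\quad z=\phi wpq.$$
The last identity is (4), with $n\kappa=\phi wq$. The four remaining equations become
$$q_1=gg'(1-\mu t_1-\mu t_1'+\mu^2q_2+c\nu^2q_4),\qquad q_2=cee'(\mu^2\phi pp'q_1+q_4)+t_1t_1',\tag{15}$$
$$q_4=pp'(\mu^2q_5/\psi+\nu^2q_1),\qquad q_5=\psi ee'(\mu^2\phi gg'q_4+\psi gg'+q_1).$$
Let $\alpha=(1-e)(1-e')$ and $b=\mu^2ee'+\nu^2$. Eliminating $q_2$ and $q_5$ leaves
$$(1-\alpha/\psi)q_1=gg'(ee'+cbq_4),\qquad(1-\alpha/\phi)q_4=pp'(bq_1+\mu^2\psi ee'gg').$$
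With $\Delta=w'-w$, formula (6) gives
$$w'p'-wp=(1-\alpha/\phi)\Delta,\qquad w'q'-wq=(1-\alpha/\psi)\Delta,$$
$$\phi(p'-p)=\psi(q'-q)=\frac{b\Delta}{ww'},\qquad ew'-e'w=ee'\Delta,\qquad e'-e=\frac{\mu^2ee'\Delta}{ww'}.$$
Substitution shows that the linear system has determinant $(z'-z)/(\phi\Delta)\ne0$, and that its solution is
$$q_1=\frac{ge-g'e'}{z'-z},\qquad cq_4=\frac{q'e'-qe}{z'-z}.\tag{16}$$

Let $V_*=s^2(1-q)+c-cpe$ be the function denoted $\bar V$ in [1]. For $r=0$, the test error in [1] is $\mathcal R_t\mathcal R_t'$ applied to
$$1+s^2-\mu t_1-\mu t_1'+\mu^2(s^2cq_4+q_2)+\nu^2\frac{V_*-V_*'}{z'-z}.$$
Eliminate $q_2$ by the first equation in (15), and insert (16). Then use
$$\phi w(p-q)=(c-1)(\mu^2e+\nu^2),\qquad z+q(\mu^2e+\nu^2)=\phi wq.$$
The expression becomes $\phi(w'q'\mathcal B-wq\mathcal B')/(z'-z)$, which is $\bar{\mathcal E}$. For the training error, $1+s^2-V_*/c=p\mathcal B=\bar J$.

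It remains to match the terms in $r^2$. By (16), $q_1$ is a divided difference of $ge$. Its measure therefore lies on the diagonal and has one-variable Stieltjes transform $ge$. The initialization term of the test error thus has Stieltjes transform
$$r^2g(\mu^2e+\nu^2)=r^2(1-p)/p=r^2\bar U/z,$$
as in (1). For the training error, $zg=1-\mathcal D/\psi$ is the limiting form of $\lambda\operatorname{tr}G/N=1-V/(N\lambda)$, which gives (2). This proves Result 3.1 of [1]. Letting $\tau\to\infty$ gives its Result 3.2. ∎
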